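# Limits of row-normalized spectral clustering for community detection in weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing's algorithm nDFA fits the degree-corrected distribution-free model by applying k-means to the normalized rows of the leading eigenvectors. We ask how far its error bound can be improved when k-means is solved exactly. Let $K$ be the number of communities and $\kappa$ the ratio of the largest to the smallest degree parameter. Under Qing's assumptions, the expected error, capped at one, obeys Qing's bound divided by $K\kappa\log n$, up to an additive $n^{-4}$. For strong heterogeneity, in an explicit range of parameters, we construct networks on which the number of misclassified nodes matches the new bound up to an absolute constant. For two very unequal communities, under a normal approximation and a signal condition, we also locate the exact point at which nDFA fails. In particular, for a planted clique of size $\sqrt n\ll s\ll n$, nDFA makes no error above the threshold $(n^2/\pi)^{1/3}$ and misclassifies half of all nodes below it, with probability tending to one. Without normalization the algorithm is consistent on both sides.

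## Introduction

Scaling each row of the eigenvector matrix to unit length [2] is the usual way to adapt spectral clustering to the degree-corrected stochastic block model (DCSBM) [3]. Error bounds for this device were proved by Qin and Rohe [4] and by Lei and Rinaldo [5]. Qing [1] extended the analysis to weighted networks with unspecified edge distributions, through the degree-corrected distribution-free model (DCDFM) and the algorithm nDFA. In the notation recalled below, Theorem 1 of [1] bounds the clustering error $\hat f$ by a constant times

$$K\,\frac{\theta_{\max}}{\theta_{\min}}\,\log (n)\cdot\mathcal E,\qquad\text{where}\qquad \mathcal E=\frac{\gamma\,\theta_{\max}^2\,K\,n_{\max}\,\|\theta\|_1}{\lambda_K^2(P)\,\theta_{\min}^5\,n_{\min}^3}. \tag{1}$$

One might expect (1) to be far from the truth. It decays only polynomially in the signal, whereas exponential rates are known for unnormalized spectral methods in the stochastic block model [7, 8] and for refined estimators in the DCSBM [9]. It also requires $n_{\min}\gg n^{2/3}$ in a dense homogeneous network, where $n_{\min}\gg\sqrt n$ suffices without normalization [5]. Lei and Rinaldo met a similar loss for spherical k-median, and attributed it partly to normalization and partly to their proof.

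Recent work gives further upper bounds. Liu, Wang and Wang [10] prove exact recovery for unbalanced DCSBMs after replacing k-means by farthest-first traversal, and Li et al. [11] give model-free bounds in terms of conductance. In the other direction, Voss, Belkin and Rademacher [12] observed numerically that spherical k-means can prefer to split a large cluster. We know of no matching bounds or sharp failure threshold for nDFA. Our results, for exact k-means, are as follows.

(a) Under the assumptions of [1], the expected number of misclassified nodes, capped at $n_{\min}$, is at most $n_{\min}(C\mathcal E+n^{-4})$ (Theorem 1). This removes the whole prefactor of $\mathcal E$ in (1).

(b) Put $\kappa=\theta_{\max}/\theta_{\min}$. Suppose that $|\lambda_K(P)|\le1$, that $\|\theta\|_1$ exceeds its least possible value by a constant factor, and that $K\log n/\min(1,\mathcal E)\lesssim\kappa^2\le n_{\min}$. Then the bound in (a) is attained up to an absolute constant, in all parameters at once (Theorem 2). So the worst-case error of nDFA really is polynomial in the signal.

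(c) For one small and one large community, under a normal approximation and a signal condition, nDFA passes from consistency to an error of one half when an explicit parameter crosses $\pi$ (Theorem 3). This applies to unweighted networks. It shows that the $n^{2/3}$ barrier is real, and that nDFA can be much worse than its uncorrected version DFA.

The lower bounds concern nDFA, not all estimators. Three tools come from earlier work. The k-means lemma is from [5]. Averaging degree-weighted row errors is an idea of Jin's analysis of SCORE [6]. First-order eigenvector expansions and the leave-one-out argument follow [7].

***Notations.*** We write $[n]=\{1,\dots,n\}$. For a matrix $M$, the transpose is $M'$, the $i$-th row is $M(i,:)$, and $\|M\|$ and $\|M\|_F$ are the spectral and Frobenius norms. Eigenvalues are ordered by magnitude. The standard basis row vectors of $\mathbb R^K$ are $e_1,\dots,e_K$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $y\neq0$ let $\nu(y)=y/\|y\|$, and let $\nu(0)$ be any unit vector. Then

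$$\|\nu(y)-\nu(z)\|\le 2\|y-z\|/\|z\|\qquad(z\ne0). \tag{2}$$

## Degree-Corrected Distribution-Free Model

The nodes $[n]$ form $K\ge2$ communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_k$, with smallest size $n_{\min}\ge 1$ and largest size $n_{\max}$. Node $i$ has label $\ell(i)$ and degree parameter $\theta_i>0$. Let $Z$ have rows $e_{\ell(i)}$, let $\Theta=\mathrm{diag}(\theta)$, and let $P$ be a nonsingular symmetric $K\times K$ matrix whose largest absolute entry is 1.

**Definition 1** ([1]). A symmetric random matrix $A$ follows DCDFM if its entries on and above the diagonal are independent and $\mathbb E A=\Omega:=\Theta ZPZ'\Theta$.

Put

$$H=A-\Omega,\qquad \lambda=|\lambda_K(P)|,\qquad \kappa=\frac{\theta_{\max}}{\theta_{\min}},\qquad \gamma=\max_{i,j}\frac{\mathrm{Var}\,A(i,j)}{\theta_i\theta_j}.$$

**Assumption 1.** Almost surely $|H(i,j)|\le\tau$ for all $i,j$, and $\tau^2\log n\le\gamma\theta_{\max}\|\theta\|_1$.

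This combines the two assumptions of [1]. We read $\tau$ as a deterministic bound, as the use of Bernstein's inequality there requires.

For an estimate $\hat\ell$ with clusters $\hat{\mathcal C}_k$, define

$$\mathrm{err}=\min_\sigma\big|\{i:\hat\ell(i)\ne\sigma(\ell(i))\}\big|,\qquad \hat f=\min_\sigma\max_k\frac{|\mathcal C_k\,\triangle\,\hat{\mathcal C}_{\sigma(k)}|}{n_k},$$

where $\sigma$ runs over the permutations of $[K]$. The criterion $\hat f$ is due to [13] and is the one used in [1]. Clearly $\hat f\le \mathrm{err}/n_{\min}$.

## Algorithm: nDFA

Let $\hat U\in\mathbb R^{n\times K}$ hold the $K$ leading orthonormal eigenvectors of $A$, and let $\hat\Lambda$ be the diagonal matrix of their eigenvalues. nDFA applies k-means to the points $\nu(\hat U(i,:))$, and DFA applies it to the points $\hat U(i,:)$. Throughout, k-means returns any global minimizer of the within-cluster sum of squares.

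Define

$$W_k=\sum_{i\in\mathcal C_k}\theta_i^2,\quad W=\mathrm{diag}(W_k),\quad V=\Theta ZW^{-1/2},\quad M=W^{1/2}PW^{1/2},\quad d_i=\frac{\sqrt{W_{\ell(i)}}}{\theta_i}.$$

Then $V'V=I$, $\Omega=VMV'$ and $d_iV(i,:)=e_{\ell(i)}$. Moreover,

$$\mu:=|\lambda_K(\Omega)|=\|M^{-1}\|^{-1}\ \ge\ \mu_0:=\lambda\theta_{\min}^2n_{\min}.$$

Set $\delta=\|H\|/\mu$ and $\xi_i=d_iH(i,:)VM^{-1}$. All three theorems rest on the following expansion.

**Lemma 1.** If $\delta\le1/100$, there are an orthogonal matrix $O$ and a matrix $B$ with $\|B-I\|\le2\delta$ such that

$$\hat UO=VB+H\hat U\hat\Lambda^{-1}O,\qquad \|\hat\Lambda^{-1}\|\le 2/\mu. \tag{3}$$

The points $x_i=\nu(\hat U(i,:)O)$ satisfy

$$x_i=\nu\big((e_{\ell(i)}+\xi_i)B+r_i\big),\qquad \sum_i\|r_i\|^2\le2K\delta^4\max_id_i^2. \tag{4}$$

*Proof.* Weyl's inequality gives $\|\hat\Lambda^{-1}\|\le1/((1-\delta)\mu)$. With $B_0=MV'\hat U\hat\Lambda^{-1}$, we have

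$$\hat U=A\hat U\hat\Lambda^{-1}=VB_0+H\hat U\hat\Lambda^{-1}.$$

Both $\hat U$ and $V$ have orthonormal columns, so the singular values of $B_0$ lie within $2\delta$ of 1. Choose $O$ so that $B=B_0O$ is positive definite. This gives (3).

Splitting $\hat U\hat\Lambda^{-1}$ along the range of $V$ and its orthogonal complement yields

$$\hat U\hat\Lambda^{-1}=VM^{-1}B_0+(I-VV')H\hat U\hat\Lambda^{-2}.$$

Hence $\hat UO=(V+HVM^{-1})B+R$, where $R=H(I-VV')H\hat U\hat\Lambda^{-2}O$. We have $\|R\|_F^2\le K\delta^4/(1-\delta)^4\le2K\delta^4$. Multiply row $i$ by $d_i$ and put $r_i=d_iR(i,:)$. ∎

Rotations do not affect k-means, so we regard nDFA as clustering the $x_i$. The next lemma is a form of Lemma 5.3 of [5].

**Lemma 2.** Let $v_1,\dots,v_K$ have pairwise distances at least $\Delta$. For points $y_1,\dots,y_n$, put $Q=\sum_i\|y_i-v_{\ell(i)}\|^2$. Then k-means on the $y_i$ satisfies $\min(\mathrm{err},n_{\min})\le16Q/\Delta^2$.

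*Proof.* Assume $16Q/\Delta^2<n_{\min}$, and let $\hat y_i$ be the centroid assigned to $i$. By optimality $\sum_i\|y_i-\hat y_i\|^2\le Q$, so $\sum_i\|\hat y_i-v_{\ell(i)}\|^2\le4Q$. Thus all but $16Q/\Delta^2$ nodes satisfy $\|\hat y_i-v_{\ell(i)}\|<\Delta/2$, and every community contains such a node. Each of the $K$ disjoint open balls of radius $\Delta/2$ about the $v_k$ therefore holds exactly one centroid. Under this matching all these nodes are correctly classified. ∎

## Consistency of nDFA

We use a bound of Bandeira and van Handel [14, Corollary 3.12 and Remark 3.13]. Let $H$ be symmetric with independent centered entries bounded by $\tau$, and let $\varsigma^2=\max_i\sum_j\mathbb EH(i,j)^2$. Then $\mathbb P(\|H\|\ge C\varsigma+t)\le ne^{-ct^2/\tau^2}$ for $t\ge0$. In particular, with probability at least $1-n^{-4}$,

$$\|H\|^2\le C(\varsigma^2+\tau^2\log n). \tag{5}$$

**Lemma 3.** Suppose Assumption 1 holds, and put $\omega_i=\gamma K\kappa W_{\ell(i)}/\mu_0^2$.

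(i) For every fixed $K\times K$ matrix $F$, we have $\mathbb E\|d_iH(i,:)VF\|^2\le\omega_i\mu_0^2\|F\|^2$. In particular, $\mathbb E\|\xi_i\|^2\le\omega_i$.

(ii) $\omega_i\le n_{\min}\mathcal E/n_{\max}$ and $\sum_i\omega_i\le n_{\min}\mathcal E$.

(iii) On the event (5), $\delta^2\le C\mathcal En_{\min}/(K\kappa n_{\max})$. If also $\delta\le1/100$, then $\sum_i\|r_i\|^2\le C\mathcal E^2n_{\min}^2/n_{\max}$.

*Proof.* The entries of a row are independent, and $\sum_j\|V(j,:)\|^2=K$. So the expectation in (i) is at most $d_i^2\gamma\theta_i\theta_{\max}K\|F\|^2$, which gives (i). Part (ii) follows from $\sum_kW_k\le\theta_{\max}\|\theta\|_1$. For (iii), Assumption 1 and (5) give $\|H\|^2\le C\gamma\theta_{\max}\|\theta\|_1$. Divide by $\mu_0^2$, and then use (4) with $d_i^2\le\kappa^2n_{\max}$. ∎

**Theorem 1.** Under DCDFM and Assumption 1, nDFA satisfies

$$\mathbb E\min(\hat f,1)\le\mathbb E\min\Big(\frac{\mathrm{err}}{n_{\min}},1\Big)\le C\mathcal E+n^{-4}.$$

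Moreover, with probability at least $1-3n^{-4}$,

$$\min\Big(\frac{\mathrm{err}}{n_{\min}},1\Big)\le C\mathcal E+C\min\Big(\kappa\mathcal E,\frac{\log n}{n_{\min}}\Big).$$

*Proof.* We may assume that $\mathcal E$ is below a small absolute constant. On the event (5) we then have $\delta\le1/100$. By (2), the points $v_k=\nu(e_kB)$ are within $4\delta$ of $e_k$, so their pairwise distances are at least 1. Lemma 2, together with (2), (4) and Lemma 3(iii), gives

$$\min(\mathrm{err},n_{\min})\le CY+Cn_{\min}\mathcal E,\qquad Y=\sum_i\min(1,\|\xi_i\|^2).$$

Lemma 3 gives $\mathbb EY\le n_{\min}\mathcal E$, which proves the first claim.

For the second claim, split $H$ into its upper triangular part, including the diagonal, and its strictly lower part. This splits $\xi_i=\xi_i^++\xi_i^-$, and $Y\le2Y^++2Y^-$ with $Y^\pm=\sum_i\min(1,\|\xi_i^\pm\|^2)$. Each $Y^\pm$ is a sum of independent variables in $[0,1]$, with mean at most $n_{\min}\mathcal E$ by the computation in Lemma 3. Thus $\mathbb Ee^{Y^\pm}\le e^{2n_{\min}\mathcal E}$, and

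$$\mathbb P(Y^\pm>2n_{\min}\mathcal E+4\log n)\le n^{-4}.$$

Finally, on the event (5) we also have $Y\le K\delta^2\max_id_i^2\le C\kappa n_{\min}\mathcal E$. ∎

## Optimality of the Error Bound

Fix integers $K\ge2$ and $m\ge s\ge1$, and reals $b\ge a>0$, $\lambda\in(0,1]$ and $T,\bar\gamma>0$. Let $\mathcal M$ be the class of DCDFMs with $K$ communities that satisfy Assumption 1 and

$$n_{\min}=s,\quad n_{\max}=m,\quad\theta_{\min}=a,\quad\theta_{\max}=b,\quad|\lambda_K(P)|=\lambda,\quad\|\theta\|_1\le T,\quad\gamma\le\bar\gamma.$$

Every member has $\kappa=b/a$ and

$$\mathcal E\le\mathcal E_*:=\frac{\bar\gamma b^2KmT}{\lambda^2a^5s^3}.$$

**Theorem 2.** There are absolute constants $c,C_0>0$ with the following property. Suppose that

$$20(m+Ks)a\le T\le Kmb,\qquad \frac{C_0K\log(Km)}{\min(1,\mathcal E_*)}\le\kappa^2\le s. \tag{6}$$

Then $\mathcal M$ contains a model under which, with probability at least $1-2n^{-4}$, nDFA satisfies

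$$\mathrm{err}\ge cs\min(1,\mathcal E_*)\qquad\text{and}\qquad\hat f\ge c\min(1,\mathcal E_*)/K.$$

If $\mathcal E_*\ge10^7$, then on the same event $\hat f\ge c$, however large $K$ is.

The first condition in (6) covers all possible values of $\|\theta\|_1$ up to a constant factor. The construction gives each small community as many high-degree nodes as it can hold without changing the order of $W_k$. All the variance is spent on rare edges joining these nodes to low-degree nodes of the large communities. One such edge is enough to turn the direction of a row.

*Proof.* Taking $C_0$ large makes $\kappa$ as large as we wish.

*Step 1: the mean matrix.* Take $q=\lceil T/(4mb)\rceil\le K/2$ "large" communities of size $m$, and $K-q$ "small" communities of size $s$. Considering $q=1$ and $q\ge2$ separately, (6) gives

$$1\le m/\kappa\le T/(16qb)\le m/4.$$

Each large community has $\lceil T/(16qb)\rceil$ hubs, and each small community has $\lceil s/\kappa^2\rceil$ hubs. Hubs have $\theta_i=b$, and all other nodes have $\theta_i=a$. Then

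$$\|\theta\|_1\le T/8+2Ksa/\kappa+(qm+Ks)a\le T.$$

Write $W_{\rm sm}$ and $W_{\rm lg}$ for the two values of $W_k$. They satisfy

$$sa^2\le W_{\rm sm}\le3sa^2,\qquad W_{\rm lg}\ge Tb/(16q)\ge\kappa sa^2.$$

Let $P$ be diagonal, with entry $\lambda$ for small communities and 1 for large ones. Then $M$ is diagonal and $\mu=\lambda W_{\rm sm}$.

*Step 2: the noise.* Let $L$ be the set of non-hubs in large communities, and $J$ the set of hubs in small communities. Then

$$|L|\ge qm/2,\qquad Ks/(2\kappa^2)\le|J|\le2Ks/\kappa^2.$$

With $\epsilon=10^{-6}$, set

$$N=\min(\epsilon\mathcal E_*s,\ 10s,\ \epsilon qm),\qquad p=\frac N{|L||J|},\qquad\tau=\frac{10\lambda aW_{\rm sm}^{3/2}}{b\sqrt{W_{\rm lg}}}.$$

Note that $N\ge\epsilon s\min(1,\mathcal E_*)$ and $p|J|\le2\epsilon$. Independently for $i\in L$ and $j\in J$, let $H(i,j)=H(j,i)$ equal $\tau$ or $-\tau$ with probability $p/2$ each, and 0 otherwise. All other entries of $H$ vanish.

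The bounds above give

$$\gamma=\frac{p\tau^2}{ab}=\frac{100N\lambda^2aW_{\rm sm}^3}{b^3W_{\rm lg}|L||J|}\le172800\,\frac{\bar\gamma N}{\mathcal E_*s}\le\bar\gamma.$$

By (6) and $n\le Km$,

$$p|L|=N/|J|\ge(\epsilon C_0/2)\log n. \tag{7}$$

Hence $\gamma b\|\theta\|_1\ge\gamma ab|L|=\tau^2p|L|\ge\tau^2\log n$. So Assumption 1 holds, and the model belongs to $\mathcal M$.

*Step 3: the embedding.* Here $\varsigma^2=\tau^2N/|J|$. On the event (5), using (7) and then (4),

$$\delta^2\le\frac{C\tau^2N}{|J|\lambda^2W_{\rm sm}^2}\le\frac{CNa^2}{KW_{\rm lg}}\le\frac C\kappa,\qquad\sum_i\|r_i\|^2\le\frac{2K\delta^4W_{\rm lg}}{a^2}\le\frac{CN}\kappa.$$

Call $i$ exceptional if $i\in J$ or $\|r_i\|>10^{-4}$. For $C_0$ large, we have $\delta\le10^{-4}$, and at most $10^{-4}N\le s/1000$ nodes are exceptional.

For $i\notin J$, the vector $\xi_i$ is orthogonal to $e_{\ell(i)}$. So (2) and (4) give, for every nonexceptional $i$,

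$$\|x_i-\nu(e_{\ell(i)}+\xi_i)\|\le0.001. \tag{8}$$

Suppose that $i\in L$ and that $H(i,:)$ has exactly one nonzero entry, at a hub of community $l$. The choice of $\tau$ gives $\xi_i=\pm10e_l$. Call $i$ positive or negative according to this sign.

The numbers of positive and of negative nodes are each binomial, with mean $\frac N2(1-p)^{|J|-1}\ge0.49N$. In each large community, the number of nodes with $H(i,:)\ne0$ is binomial with mean at most $2\epsilon m$. Both $N$ and $m$ exceed a large multiple of $\log n$. By Chernoff's bound, the following therefore hold together with (5), with probability at least $1-2n^{-4}$:

- There are at least $0.4N$ nonexceptional positive nodes and at least $0.4N$ nonexceptional negative nodes.
- In every community $\mathcal C_k$, all but $0.002n_k$ nodes satisfy $\|x_i-e_k\|\le0.001$.

*Step 4: the clustering.* Work on this event. If $\hat f>0.01$, then $\mathrm{err}>s/100$ and all claims hold. Suppose that $\hat f\le0.01$, and relabel the clusters so that the identity permutation attains $\hat f$. The centroid $\hat v_k$ of $\hat{\mathcal C}_k$ then satisfies

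$$\|\hat v_k-e_k\|\le0.001+2(0.012)/0.99<0.03.$$

By (8), a nonexceptional positive node of $\mathcal C_k$ lies within $0.001$ of $(e_k+10e_l)/\sqrt{101}$. It is therefore within $0.14$ of $\hat v_l$, and at distance at least $1.31$ from every other centroid. An optimal partition assigns each point to a nearest centroid, so at least $0.4N$ nodes move from large communities to small ones. Any permutation other than the identity misclassifies at least $0.99s$ nodes. Hence

$$\mathrm{err}\ge\min(0.4N,\,0.99s),\qquad\hat f\ge\max\Big(\frac{0.4N}{Ks},\frac{0.4N}{qm}\Big). \tag{9}$$

This proves the first two claims.

A nonexceptional negative node lies within $0.001$ of $(e_k-10e_l)/\sqrt{101}$, so its squared distance to every centroid is at least $1.7$. Replace the centroid of one small cluster by the origin, and move all these nodes to that cluster. Each of them saves at least $0.7$. The old members of the cluster pay at most $1.01s$ more in total. Optimality forces $0.28N\le1.01s$, and so $N<10s$.

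If $\mathcal E_*\ge10^7$, the only remaining possibility is $N=\epsilon qm$. Then (9) gives $\hat f\ge0.4\epsilon$. ∎

**Corollary 1.** Under (6),

$$c\,s\min(1,\mathcal E_*)\ \le\ \sup_{\mathcal M}\ \mathbb E\min(\mathrm{err},s)\ \le\ C\,s\min(1,\mathcal E_*).$$

For bounded $K$, the quantity $\sup_{\mathcal M}\mathbb E\min(\hat f,1)$ has order $\min(1,\mathcal E_*)$. For arbitrary $K$, it is at most $C\mathcal E_*$, and it is at least $c$ when $\mathcal E_*\ge10^7$.

*Proof.* Combine Theorems 1 and 2. Condition (6) gives $\mathcal E_*\ge1/s$, which absorbs the term $n^{-4}$. ∎

**Remark 1.** Condition (6) allows $\mathcal E_*$ to vanish polynomially fast, even with two equal communities. For example, take $K=2$, $m=s$ large, $\kappa=s^{1/4}$, $T=mb$ and $\mathcal E_*=s^{-1/3}$.

## Phase Transition for a Small Community

Theorem 2 uses specially designed weights. We now show that ordinary noise can also make nDFA fail while $\mathcal E$ stays bounded, and we find the exact constant.

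Consider a sequence of models with $K=2$ and $s=|\mathcal C_1|=o(n)$. For $i\in\mathcal C_2$, the main term of $\xi_i$ is $g_ie_1$, where

$$g_i=\frac{P^{-1}(1,1)\sqrt{W_2}}{\theta_iW_1^{3/2}}\sum_{j\in\mathcal C_1}\theta_jH(i,j).$$

These variables are independent, since they involve disjoint sets of edges.

**Assumption 2.** There is a set $G\subseteq\mathcal C_2$ of size $n-o(n)$ on which the $g_i$ have a common law with variance $\eta^2>0$, and $g_i/\eta$ converges in law to $N(0,1)$. With $\beta=n\eta^2/s$, we have $\mathcal E=O(1+\beta)$ and $\mathcal E=o(n/s)$.

**Theorem 3.** Let $K=2$ and $s=o(n)$, and suppose Assumptions 1 and 2 hold.

(i) If $\limsup\beta<\pi$, then nDFA has $\hat f\to0$ in probability. If also $\tau\sqrt{\log n}\,\max_id_i=o(\mu)$, then $\mathbb P(\mathrm{err}=0)\to1$.

(ii) If $\liminf\beta>\pi$, then both clusters of nDFA have size $(1/2+o_P(1))n$. Hence $\mathrm{err}/n\to1/2$ in probability.

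*Proof.* Put $\Gamma=(1+\beta)s$, and set $g_i=0$ for all $i\notin G$.

*Step 1: reduction to a planar picture.* Lemma 3 gives

$$\eta\to0,\qquad\delta=o_P(1),\qquad\sum_i\|r_i\|^2=o_P(\Gamma),\qquad\sum_{i\notin G}\mathbb E\|\xi_i\|^2=o(\Gamma).$$

For $i\in G$ we have $\xi_i-g_ie_1=d_iH(i,:)VF$, where $F$ is $M^{-1}$ with its $(1,1)$ entry set to zero. Since $|M^{-1}(k,l)|\le1/(\lambda\sqrt{W_kW_l})$, we have $\mu_0^2\|F\|^2\le3s/n_{\max}$. Lemma 3 therefore gives

$$\sum_i\|\xi_i-g_ie_1\|^2=o_P(\Gamma).$$

Let $v_k=\nu(e_kB)$. The map $t\mapsto\nu((e_2+te_1)B)$ has bounded first and second derivatives, and its derivative at 0 is $e_1+O(\delta)$. Hence

$$\nu((e_2+te_1)B)=v_2+te_1+O\big(\delta|t|+\min(t^2,|t|)\big),\qquad v_1=v_2+e_1-e_2+O(\delta).$$

For $i\in G$, the variables $g_i/\eta$ have variance 1 and converge in law to a variable of variance 1. Their squares are thus uniformly integrable. As $\eta\to0$, this implies $\sum_i\mathbb E\min(g_i^4,g_i^2)=o(n\eta^2)=o(\Gamma)$. Combining these estimates with (2) and (4),

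$$\sum_i\big\|x_i-v_2-g_ie_1-\mathbf 1_{\{i\in\mathcal C_1\}}(e_1-e_2)\big\|^2=o_P(\Gamma). \tag{10}$$

*Step 2: the k-means objective.* Describe a bipartition by its smaller part $S$. Let $w_S\in\mathbb R^n$ be the unit vector proportional to $\mathbf 1_S-(|S|/n)\mathbf 1$, and let $X$ have rows $x_i$. The k-means cost is the total sum of squares about the mean minus $\|w_S'X\|^2$. So nDFA maximizes $\|w_S'X\|$. Since $w_S\perp\mathbf 1$, (10) gives, uniformly in $S$,

$$w_S'X=(w_S'g)\,e_1+\frac{|S\cap\mathcal C_1|-s|S|/n}{\sqrt{|S|(1-|S|/n)}}\,(e_1-e_2)+o_P(\sqrt\Gamma). \tag{11}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By the law of large numbers for uniformly integrable arrays, the empirical law of the $g_i/\eta$ converges in probability to $N(0,1)$, and its second moment converges in probability to 1. It therefore converges in the 2-Wasserstein distance. By Jensen's inequality, the sorted vector $g/\eta$ is then within $o_P(\sqrt n)$, in Euclidean norm, of the vector with entries $n\int_{(k-1)/n}^{k/n}\Phi^{-1}$. Summing the $k$ most extreme entries on one side of that vector gives, uniformly in $k$,

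$$\max_{|S|=k}|w_S'g|=\sqrt{\beta s}\,\big(\psi(k/n)+o_P(1)\big),\qquad\psi(t)=\frac{\varphi(\Phi^{-1}(t))}{\sqrt{t(1-t)}}. \tag{12}$$

Pólya's inequality [15] states that $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$. It yields

$$\psi(\Phi(z))^2\le\frac2\pi\,e^{-(1-2/\pi)z^2}.$$

Thus $\psi(t)\to0$ as $t\to0$, and $\psi$ approaches its maximum $\sqrt{2/\pi}$ only as $t\to1/2$.

*Step 3: comparing two kinds of partition.* If $|S|\ge\sqrt{sn}$, the second term of (11) is $o(\sqrt s)$. The best value of $\|w_S'X\|$ at such a size $k$ is then

$$\sqrt{\beta s}\,\psi(k/n)+o_P(\sqrt\Gamma).$$

Its maximum over these sizes is $\sqrt{2\beta s/\pi}+o_P(\sqrt\Gamma)$.

If $|S|<\sqrt{sn}$, the first term of (11) is $o_P(\sqrt\Gamma)$ by (12). So

$$\|w_S'X\|=\sqrt2\,|S\cap\mathcal C_1|/\sqrt{|S|}+o_P(\sqrt\Gamma).$$

The main term is at most $\sqrt{2s}$, with equality at $S=\mathcal C_1$.

If $\liminf\beta>\pi$, the first kind wins with probability tending to one. The maximizer then has $\psi(|S|/n)\to\sqrt{2/\pi}$ in probability, which proves (ii). If $\limsup\beta<\pi$, the second kind wins, and the maximizer satisfies

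$$\frac{|S\cap\mathcal C_1|}{s}\cdot\frac{|S\cap\mathcal C_1|}{|S|}=1-o_P(1).$$

Both factors are at most 1. Hence $|S\triangle\mathcal C_1|=o_P(s)$, and $\hat f\to0$ in probability.

*Step 4: exact recovery.* Let $A^{(i)}$ be $A$ with row and column $i$ of $H$ set to zero, and let $U^{(i)}$ hold its two leading eigenvectors. This matrix is independent of $H(i,:)$. Hoeffding's inequality and a union bound give

$$\max_i\|H(i,:)U^{(i)}\|\le C\tau\sqrt{\log n}$$

with probability tending to one. Also, (3) applied to $A^{(i)}$ gives $\|U^{(i)}(i,:)\|\le2/d_i$.

The nonleading eigenvalues of $A$ have magnitude at most $\|H\|$, and the leading eigenvalues of $A^{(i)}$ have magnitude at least $\mu-\|H\|$. The Davis–Kahan $\sin\Theta$ theorem [16] therefore gives

$$\|\hat U\hat U'-U^{(i)}U^{(i)\prime}\|\le\frac{\|(A-A^{(i)})U^{(i)}\|}{\mu-2\|H\|}\le\frac2\mu\Big(\|H(i,:)U^{(i)}\|+\frac{2\|H\|}{d_i}\Big).$$

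It follows that $\|H(i,:)\hat U\|\le2\|H(i,:)U^{(i)}\|+4\delta^2\mu/d_i$. Under the extra condition in (i), equations (2) and (3) now give $\max_i\|x_i-e_{\ell(i)}\|=o_P(1)$. Since $\hat f=o_P(1)$, the two centroids converge to $e_1$ and $e_2$. With probability tending to one, every point is then nearest to its own centroid. ∎

The following examples have Bernoulli edges. Loops are drawn like all other edges, as in Definition 1.

**Example 1** (stochastic block model). Let $\Theta=\sqrt\rho\,I$ with $\log n/n\ll\rho\le1$. Fix a nonnegative $P$ with $0<P(1,2)<1$ and $P(2,2)>0$, and let $\sqrt{n/\rho}\ll s\ll n$. Then $\gamma\asymp1$, $\tau\le1$ and $\rho s\to\infty$. Both assumptions hold with $G=\mathcal C_2$, and

$$\beta\sim P^{-1}(1,1)^2\,P(1,2)\big(1-\rho P(1,2)\big)\frac{n^2}{\rho s^3}\asymp\mathcal E.$$

So nDFA has a sharp threshold at $s\asymp(n^2/\rho)^{1/3}$.

DFA is consistent throughout this range, as in [5]. Indeed, apply Lemma 2 to (3) with centers $e_kB/\sqrt{n_k}$. Here $\Delta\ge(1-2\delta)/\sqrt s$ and $Q\le8\delta^2$, so DFA has $\hat f=O_P(n/(\rho s^2))=o_P(1)$.

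**Example 2** (planted clique). In Example 1 take $\rho=1$, $P(1,1)=1$ and $P(1,2)=P(2,2)=1/2$. Then $P^{-1}(1,1)=2$ and $\beta\sim n^2/s^3$. Also $\max_id_i\le\sqrt n$ and $\mu\ge\lambda s$. Fix $\varepsilon>0$ and let $\sqrt n\ll s\ll n$. With probability tending to one:

- nDFA recovers the clique exactly if $s\ge(1+\varepsilon)(n^2/\pi)^{1/3}$;
- nDFA misclassifies $(1/2+o(1))n$ nodes if $s\le(1-\varepsilon)(n^2/\pi)^{1/3}$.

**Example 3** (DCSBM). Let $P(1,1)=P(2,2)=1$ and $P(1,2)=1/2$. Let $\theta_i\in\{a,b\}$ with $a<b\le1$ and $\kappa^2\le s\le n/\log n$. Give the value $b$ to $\lceil s/\kappa^2\rceil$ nodes of $\mathcal C_1$ and to $u$ nodes of $\mathcal C_2$, where $n/\kappa\le u=o(n)$. Let $G$ be the rest of $\mathcal C_2$. Then

$$W_1\asymp sa^2,\qquad W_2\asymp ub^2,\qquad\|\theta\|_1\asymp ub,\qquad\sum_{j\in\mathcal C_1}\theta_j^3\asymp sa^2b,$$

and hence $\beta\asymp\mathcal E\asymp nub^3/(a^5s^3)$.

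When this quantity is bounded, $sa^2\gtrsim\kappa^2\log^2n$, which gives Assumption 1. The sum defining $g_i$ has terms bounded by $b$ and variance of order $sa^3b\gg b^2$, which gives Assumption 2. For instance, take $s\asymp n^{0.9}$, $\kappa\asymp n^{0.1}$ and $u\asymp n^{0.95}$, and choose $a^2\asymp n^{-0.45}$ so that $\beta\to4$. Then nDFA misclassifies half of the nodes while $\mathcal E=O(1)$. So no further power of $\kappa$ can be removed from $\mathcal E$, even for unweighted networks.

**Remark 2.** The failure in Example 1 comes from combining normalization with k-means. nDFA needs $\rho s\gtrsim(n/s)^2$. For $\rho=o(1)$, Corollary 2 of [10] shows that farthest-first rounding of the same normalized rows succeeds once $\rho s$ exceeds a large multiple of $(n/s)\log n+(n/s)^{3/2}$.

## Conclusion

In expectation, the error bound of [1] for nDFA can be improved by the factor $K(\theta_{\max}/\theta_{\min})\log n$. In the range (6), the resulting bound on the number of misclassified nodes is optimal up to an absolute constant. Under Assumptions 1 and 2, a small community is found or lost according to whether $\beta$ is below or above $\pi$. For a planted clique, normalization thus raises the required size from $\sqrt n$ to $(n^2/\pi)^{1/3}$.

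Several questions remain open. We have not determined the worst-case rate outside the range (6). When $K$ grows and $\mathcal E_*$ is small, our two bounds on $\hat f$ differ by a factor $K$, although the bounds on $\mathrm{err}$ match. It would also be useful to find the analogous thresholds for spherical k-median [5] and SCORE [6].
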